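# Fair k-Centers for Every Coalition of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotas are a standard way to keep a data summary from overlooking a demographic group. In the fair k-centers problem, each of $m$ groups supplies a prescribed number of centers, and the goal is to cover the data with a small radius. Known algorithms approximate the optimal radius of the whole data set. This paper asks whether one summary can also serve every coalition of groups nearly as well as that coalition could serve itself with its own quotas. We show that the best possible factor is $(1+o(1))\ln m/\ln\ln m$. A polynomial-time algorithm attains it in every metric, and no better factor exists even on the real line with one center per group. We also give an algorithm, linear in the size of the data, which keeps the optimal factor 3 for the whole data set while achieving 4 for every group and $O(\log m/\log\log m)$ for every coalition.

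## 1. Introduction

A large data set is often presented through a few representative items, such as the first page of an image search. If these are chosen without regard to demographics, whole groups can be left out. The fair k-centers problem (Kleindessner et al., 2019) reserves a number of representatives, called centers, for each group. Subject to these quotas, it minimizes the largest distance from a data point to its nearest center.

A quota guarantees that a group appears in the summary. It does not guarantee that the group is summarized well. When one scattered group determines the optimal radius, the objective is indifferent to how the others are served below that radius. Some of them might do much better by leaving with their quotas and building their own summary.

Two methods compared by Jones et al. (2020) mark the extremes. Their algorithm shifts a prefix of the Gonzalez sequence to a fair set, and gives a 3-approximation for all groups together. Their baseline Heuristic A, due to Kleindessner et al. (2019), runs Gonzalez's algorithm inside each group, and gives a 2-approximation for each group alone. Between these extremes lie exponentially many coalitions. For example, if the groups are combinations of gender and race, then all women form a coalition, as do all members of one race.

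We ask how well a single fair set can approximate the optima of all coalitions at once, and we determine the answer, including its leading constant.

- A factor of $(1+o(1))\ln m/\ln\ln m$ is achievable in polynomial time, whatever the quotas and the metric (Theorem 5.4).
- A factor below $\lfloor\ln m/\ln\ln m\rfloor$ is impossible in general, regardless of running time (Theorem 6.1).
- The optimal order of growth is achievable in time $O(nk)+\mathrm{poly}(k)$, together with factor 3 for the whole data set and factor 4 for each group (Theorem 5.8).

## 2. The Problem

Let $S$ be a set of $n$ points with a metric $d$. Duplicate points, at distance zero, are allowed. The set is partitioned into groups $S_1,\dots,S_m$, and $g(s)$ denotes the group of $s$. Group $g$ has an integer quota $1\le k_g\le |S_g|$, and $k=\sum_g k_g$. We write $B(s,r)=\{c\in S:d(s,c)\le r\}$ and $d(s,\emptyset)=\infty$. For a vector $x$ indexed by points, $x(A)=\sum_{c\in A}x_c$.

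A set $C\subseteq S$ is *fair* if $|C\cap S_g|\le k_g$ for all $g$. Adding centers never increases a distance, so all our results also hold when quotas must be met exactly.

A *coalition* is a nonempty set $T\subseteq[m]$, with points $S_T=\bigcup_{g\in T}S_g$. Define

$$\mathrm{cost}(C,T)=\max_{s\in S_T}d(s,C),\qquad r^*(T)=\min_{C\subseteq S_T,\ C\text{ fair}}\mathrm{cost}(C,T).$$

Thus $r^*(T)$ is the optimum of the instance obtained by deleting all groups outside $T$. The usual optimum is $r^*=r^*([m])$. A fair set $C$ is a *simultaneous $\alpha$-approximation* if

$$\mathrm{cost}(C,T)\le\alpha\, r^*(T)\quad\text{for every coalition }T.$$

Neither extreme guarantee implies the other, as two examples on the line show.

- Let $S_1=\{0,\epsilon,1\}$ and $S_2=\{10,12\}$, with quotas 2 and 1. The set $\{0,\epsilon,10\}$ is optimal for the whole instance. It costs group 1 a radius of $1-\epsilon$, although $r^*(\{1\})=\epsilon$.
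- Let $S_1=\{0,1\}$ and $S_2=\{\epsilon,1+\epsilon\}$, with unit quotas. The centers $0$ and $\epsilon$ are optimal for their own groups. Together they have cost 1, although $r^*=\epsilon$.

## 3. Related Works

Gonzalez (1985) showed that repeatedly choosing the point farthest from those already chosen gives a 2-approximation for k-centers without quotas, in $O(nk)$ time. With quotas, a 3-approximation follows from the matroid center algorithm of Chen et al. (2016). Kleindessner et al. (2019) gave a linear-time algorithm with a factor exponential in $m$, and Jones et al. (2020) obtained factor 3 in $O(nk)$ time. Thejaswi (2026), building on Chuzhoy et al. (2005), showed that every factor below 3 is NP-hard, even for two groups with positive quotas. There are also streaming and distributed algorithms (Chiplunkar et al., 2020) and algorithms for ranges of quotas (Nguyen et al., 2022). These guarantees compare the output with the single number $r^*$.

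Other notions of fairness give parts of the data their own benchmarks. Jung et al. (2020) assign each point a radius determined by the density around it. Proportional and core fairness (Chen et al., 2019; Li et al., 2021; Caragiannis et al., 2024) prevent a set of $n/k$ points from gaining much by forming a cluster of its own. Our coalitions consist of whole groups, which may be scattered across the space, and every member of every coalition receives a guarantee. To our knowledge, this requirement has not been studied.

The closest algorithmic work is on priority matroid center (Bajpai et al., 2021), which extends Plesník (1987). Given a target radius for each point, their algorithm meets all targets within factor 3, provided that the targets are jointly feasible. Our main task is to find out how nearly feasible the coalitions' targets are. We use their rounding, recalled in Section 4.

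Several other ingredients have precedents. Minimizing a start time plus a distance is used in low-diameter decompositions (Miller et al., 2013). A tradeoff between growth rate and distance yields a $\log/\log\log$ bound for 0-extension (Fakcharoenphol et al., 2003). Section 5.2 uses the doubling technique (Charikar et al., 2004), and shrinks the data by running Gonzalez's algorithm in each group, as Moumoulidou et al. (2021) do for diversity maximization.

## 4. The Fair Shift for Fractional Centers

The fair shift of Jones et al. (2020) uses a maximum flow to select one point from each of several disjoint balls, subject to the quotas. We need the version for unequal radii (Bajpai et al., 2021), and include its proof.

**Lemma 4.1.** *Let $x\in\mathbb R_{\ge0}^S$ satisfy $x(S)\ge1$ and $x(S_g)\le k_g$ for all $g$. Let $\sigma(p)$ be the least radius with $x(B(p,\sigma(p)))\ge1$. In polynomial time one can find a fair set $C$ with $d(p,C)\le3\sigma(p)$ for all $p\in S$.*

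*Proof.* Scan the balls $B(p,\sigma(p))$ in order of non-decreasing radius, keeping a ball if it is disjoint from those already kept. Any $j$ kept balls have total mass at least $j$, so the groups meeting them have total quota at least $j$. By Hall's theorem, some fair set $C$ contains a point of every kept ball, and a maximum flow finds it. Every ball $B(p,\sigma(p))$ meets a kept ball of radius at most $\sigma(p)$, so $d(p,C)\le3\sigma(p)$. □

## 5. The Approximation Algorithm for All Coalitions

The difficulty is that many coalitions may need one group's quota in different places. We let each group propose a coalition, and then divide the quotas among the proposals. To avoid searching through all coalitions, we allow fractional ones.

A *proposal of radius $r$ for group $f$* is a pair $z\in[0,1]^m$, $y\in\mathbb R_{\ge0}^S$ such that

$$z_f=1,\qquad y(S_g)\le k_gz_g\quad(g\in[m]),\qquad y(B(s,r))\ge z_{g(s)}\quad(s\in S).\tag{1}$$

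Let $\rho_f$ be the least radius of a proposal for $f$, and let $(z^f,y^f)$ attain it. These are found by solving (1) for each pairwise distance $r$, including zero. If $f\in T$, the indicator vectors of $T$ and of its optimal centers satisfy (1) with $r=r^*(T)$. Hence

$$\rho_f\le r^*(T)\quad\text{whenever }f\in T.\tag{2}$$

The algorithm has integer parameters $q\ge1$ and $b\ge2$. Put

$$\ell=bq^2,\qquad M=2bm,\qquad h=\lceil\log_b(M+1)\rceil,\qquad \Lambda=\Big(1+\frac{27}{q}\Big)(\ell+h).$$

We choose $q$ and $b$ to minimize $\Lambda$. The resulting value $\Lambda=\Lambda(m)$ is non-decreasing in $m$.

By (2), it suffices to serve each group $f$ within $\Lambda\rho_f$. If $\rho_f=0$, replace it by a positive number so small that $\Lambda\rho_f$ is below every nonzero distance. This leaves the goal unchanged, so we assume that every $\rho_f$ is positive.

### 5.1. Dividing the Quotas: Approximation Analysis

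Each proposal receives a weight that grows with time. Let $E(u)=0$ for $u\le0$, let $E(j)=b^{\min(j,h)}-1$ for integers $j\ge0$, and let $E$ be linear between consecutive integers. The weight of $f$'s proposal at time $t$ is

$$w_f(t)=\frac1M\,E\Big(\frac{t}{\rho_f}-\ell\Big).$$

This function is continuous and non-decreasing. It is zero up to time $\ell\rho_f$ and at least 1 at time $(\ell+h)\rho_f$. The inequality $E(u)+1\le b(E(u-1)+1)$ holds at all integers, and therefore everywhere. It gives

$$w_f(t-\rho_f)\ge \frac{w_f(t)}b-\frac1M.\tag{3}$$

> **Algorithm 1** Simultaneous approximation for all coalitions
>
> **Input:** the points $S$ and their groups, the metric $d$, the quotas $k_g$
>
> **Output:** a fair set $C$
>
> 1. Compute $\rho_f$ and $(z^f,y^f)$ for every group $f$.
> 2. For every group $g$, find its *closing time* $t_g$, the first time $t$ with $\sum_f w_f(t)z^f_g=1$.
> 3. For every point $c$, set $x_c=\sum_f w_f(t_{g(c)})\,y^f_c$.
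> 4. Round $x$ by Lemma 4.1 and return the result.

In words, a group honors all proposals in proportion to their growing weights until its quota is fully committed.

**Lemma 5.1.** *Every group satisfies $0<t_g\le(\ell+h)\rho_g$ and $x(S_g)\le k_g$.*

*Proof.* The sum in step 2 is continuous and vanishes at time 0. It is at least 1 at time $(\ell+h)\rho_g$ because $z^g_g=1$. This gives the bounds on $t_g$. By (1), $x(S_g)\le k_g\sum_fw_f(t_g)z^f_g=k_g$. □

Write $t(c)=t_{g(c)}$. A point can lack nearby mass only if some nearby group closed before its own. The next lemma makes this precise. Call $p$ *stable* if $t(c)\ge t(p)-d(p,c)$ for all $c\in S$.

**Lemma 5.2.** *Let $p\in S$ and $\delta\ge t(p)/\ell$.*

1. *If $t(c)\ge t(p)$ for all $c\in B(p,\delta)$, then $x(B(p,\delta))\ge1$.*
2. *If $p$ is stable, then $x(B(p,\delta))\ge 1/(2b)$.*

*Proof.* Let $I=\{f:w_f(t(p))>0\}$. By step 2, $\sum_{f\in I}w_f(t(p))z^f_{g(p)}=1$. Every $f\in I$ has $\rho_f<t(p)/\ell\le\delta$, so

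$$x(B(p,\delta))\ge\sum_{f\in I}\ \sum_{c\in B(p,\rho_f)}w_f(t(c))\,y^f_c.$$

In the first case, every term has $t(c)\ge t(p)$. By (1), the right side is at least $\sum_{f\in I}w_f(t(p))z^f_{g(p)}=1$.

In the second case, every term has $t(c)\ge t(p)-\rho_f$. By (1) and (3), the right side is at least

$$\sum_{f\in I}w_f(t(p)-\rho_f)\,z^f_{g(p)}\ \ge\ \frac1b-\frac mM=\frac1{2b}.\qquad\square$$

We now walk from an arbitrary point toward groups that closed earlier. Most of the distance traveled is paid for by the decrease in closing time, and each stable point on the way contributes a fraction of a center. We will find a whole center in a ball whose radius is small compared with the initial closing time. This keeps the factor 3 in Lemma 4.1 out of the leading constant.

**Lemma 5.3.** *For every $s\in S$ there is a point $p$ with*

$$d(s,p)\le(1+6/q)\,t(s)\qquad\text{and}\qquad x\big(B(p,7t(s)/q)\big)\ge1.$$

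*Proof.* For a point $u$, let $\bar u$ minimize $t(c)+d(u,c)$ over $c\in S$. Comparison with $c=u$ gives

$$d(u,\bar u)\le t(u)-t(\bar u).\tag{4}$$

The point $\bar u$ is stable, since for every $c$,

$$t(c)+d(\bar u,c)\ge t(c)+d(u,c)-d(u,\bar u)\ge t(\bar u).$$

Put $\tau=t(s)$, $\delta=\tau/\ell$ and $N=2bq$, so that $3N\delta=6\tau/q$. Start the walk at $p_0=\bar s$. Given $p_i$, let $v_i$ minimize $t$ over $B(p_i,2\delta)$. If every point of $B(v_i,\delta)$ has closing time at least $t(v_i)$, stop. Otherwise choose $u_i\in B(v_i,\delta)$ with $t(u_i)<t(v_i)$, and set $p_{i+1}=\bar u_i$.

By (4), each step satisfies $t(p_{i+1})\le t(u_i)<t(v_i)\le t(p_i)\le\tau$ and

$$d(p_i,p_{i+1})\le3\delta+t(p_i)-t(p_{i+1}).\tag{5}$$

Adding (5) over the steps to (4) for $u=s$ gives $d(s,p_i)\le\tau+3i\delta$.

Suppose that the walk stops at an index $i<N$. Then $d(s,v_i)\le\tau+3N\delta$, and $x(B(v_i,\delta))\ge1$ by the first part of Lemma 5.2. Since $\delta\le\tau/q$, we can take $p=v_i$.

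Otherwise $p_0,\dots,p_{N-1}$ all exist. For $j>i$ we have $t(p_j)<t(v_i)$, so $p_j\notin B(p_i,2\delta)$. The balls $B(p_i,\delta)$ are therefore pairwise disjoint. Each has mass at least $1/(2b)$ by the second part of Lemma 5.2.

Split these $N$ points into $q$ blocks of $2b$ consecutive points. The closing time falls by at most $\tau$ in total, so within some block it falls by at most $\tau/q$. Let $p$ be the first point of that block. By (5), the block's $2b$ balls all lie within distance

$$\frac\tau q+6b\delta=\frac{\tau}{q}+\frac{6\tau}{q^2}\le\frac{7\tau}q$$

of $p$. Their total mass is at least 1, and $d(s,p)\le\tau+3N\delta$. □

These lemmas give the main result.

**Theorem 5.4.** *Algorithm 1 runs in polynomial time and returns a simultaneous $\Lambda(m)$-approximation, where*

$$\Lambda(m)\le(1+o(1))\frac{\ln m}{\ln\ln m}.$$

*Proof.* By Lemmas 5.1 and 5.3, the vector $x$ satisfies the hypotheses of Lemma 4.1. For $s\in S$, take $p$ from Lemma 5.3. Then

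$$d(s,C)\le d(s,p)+3\sigma(p)\le(1+27/q)\,t(s)\le\Lambda\rho_{g(s)}.$$

By (2), $C$ is a simultaneous $\Lambda$-approximation.

To bound $\Lambda(m)$ for large $m$, take $q=\lceil\ln\ln m\rceil$ and $b=\lfloor(\ln m)/q^4\rfloor$. Then $27/q\to0$ and $\ell\le(\ln m)/q^2=o(\ln m/\ln\ln m)$. Also $\ln b=(1-o(1))\ln\ln m$, so $h=(1+o(1))\ln m/\ln\ln m$.

The minimizing parameters satisfy $bq^2\le\Lambda(m)$ and can be found by enumeration. Step 1 solves polynomially many linear programs. Step 2 solves, for each group, a piecewise linear equation with at most $m(h+1)$ breakpoints. Steps 3 and 4 also take polynomial time. □

### 5.2. Keeping the Factor 3: A Linear-Time Algorithm

We next make the running time linear in $n$ and recover constant factors for the whole data set and for single groups. Distance evaluations and arithmetic operations are counted at unit cost.

> **Algorithm 2** Outline of the linear-time algorithm
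>
> **Input and output:** as in Algorithm 1
>
> 1. In each group $S_g$, choose $\min(k,|S_g|)$ points by Gonzalez's algorithm. Call this set $Q_g$, and call its first $k_g$ points $G_g$. Set $\eta_g=\mathrm{cost}(Q_g,\{g\})$ and $\gamma_g=\mathrm{cost}(G_g,\{g\})$.
> 2. Set $U_1=[m]$. For $i=1,\dots,m$, run Algorithm 1 on the groups $Q_g$, $g\in U_i$, with their original quotas, obtaining $C_i$. Let $g_i\in U_i$ maximize $\eta_g+\max_{p\in Q_g}d(p,C_i)$, call the maximum $e_i$, and set $U_{i+1}=U_i\setminus\{g_i\}$.
> 3. Merge the sets $C_i$ and $G_g$ as in Lemma 5.6.
> 4. Replace the centers of poorly served groups by a fair shift, as in Lemma 5.7.

Gonzalez's guarantee gives $\gamma_g\le2r^*(\{g\})$. Each $C_i$ is a fair subset of $S_{U_i}$, and the triangle inequality gives $\mathrm{cost}(C_i,U_i)\le e_i$. The next lemma shows that this chain of $m$ coalitions can stand in for all coalitions.

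**Lemma 5.5.** *For every coalition $T$ there is an index $i$ with $T\subseteq U_i$ and $e_i\le(3\Lambda+2)r^*(T)$.*

*Proof.* First, $\eta_g\le2r^*(T)$ for every $g\in T$. Otherwise $Q_g$ and the point of $S_g$ farthest from it would be $k+1$ points at pairwise distances greater than $2r^*(T)$. The at most $k$ optimal centers for $T$ could not cover them within $r^*(T)$.

Move each optimal center for $T$ to the nearest point of $Q_g$, where $g$ is its group. This shows that $T$ has optimum at most $3r^*(T)$ in the reduced data.

Let $i$ be the first index with $g_i\in T$. Then $T\subseteq U_i$, so Theorem 5.4 puts every point of $Q_{g_i}$ within $3\Lambda r^*(T)$ of $C_i$. Adding $\eta_{g_i}$ proves the bound. □

**Lemma 5.6.** *In $\mathrm{poly}(k)$ time one can find sets $D_g\subseteq S_g$ with $|D_g|\le k_g$, and numbers $\beta_g\ge0$, such that:*

1. *Every $s\in S_g$ is within $\beta_g$ of some $D_f$ with $\beta_f\le\beta_g$.*
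2. *We have $\beta_g\le\frac83r^*(\{g\})$, and $\beta_g\le8(3\Lambda+2)r^*(T)$ whenever $g\in T$.*

*Proof.* Mark index 1. Scanning upward, mark $i$ if $e_i<e_j/2$, where $j$ is the most recently marked index. Let $i(g)$ be the last marked index $i$ with $g\in U_i$, and put $\theta_g=e_{i(g)}$. Since the sets $U_i$ are nested, two facts follow:

- If $g\in U_i$, then $\theta_g\le2e_i$.
- If $f\in U_{i(g)}$, then either $i(f)=i(g)$ or $\theta_f<\theta_g/2$.

Call $g$ *independent* if $\gamma_g\le3\theta_g$, and in that case set $D_g=G_g$ and $\beta_g=\gamma_g$. Otherwise set $D_g=C_{i(g)}\cap S_g$ and $\beta_g=4\theta_g$. In both cases $\beta_g\le\min(\frac43\gamma_g,4\theta_g)$. Part 2 now follows from Gonzalez's guarantee, the first fact and Lemma 5.5.

Part 1 is immediate for independent groups. We prove it for the others in increasing order of $\theta_g$. A point $s\in S_g$ is within $\theta_g$ of some $c\in C_{i(g)}$. Let $f=g(c)\in U_{i(g)}$. There are three cases.

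- If $f$ is independent, then $d(c,D_f)\le\beta_f\le3\theta_f\le3\theta_g$.
- If $f$ is not independent and $i(f)=i(g)$, then $c\in D_f$ and $\beta_f=\beta_g$.
- Otherwise $\theta_f<\theta_g/2$. By induction, $c$ is within $\beta_f\le2\theta_g$ of some $D_{f'}$ with $\beta_{f'}\le\beta_f$.

In each case $s$ is within $4\theta_g=\beta_g$ of a set of the required kind. □

**Lemma 5.7.** *Given these sets and numbers, one can find in time $O(nk)+\mathrm{poly}(k)$ a fair set $C$ with $\mathrm{cost}(C,[m])\le3r^*$ and $\mathrm{cost}(C,\{g\})\le\frac32\beta_g$ for all $g$.*

*Proof.* For $r\ge0$, let $F(r)=\{g:\beta_g\le2r\}$ and $D(r)=\bigcup_{g\in F(r)}D_g$. By Lemma 5.6,

$$\mathrm{cost}(D(r),\{g\})\le\beta_g\le2r\quad\text{for all }g\in F(r).\tag{6}$$

Define $\phi(s)=\min_g\max\{\beta_g/2,\ d(s,D_g)/3\}$. Then $\phi(s)\le r$ if and only if $d(s,D(r))\le3r$.

We run a modified Gonzalez traversal. For $i=1,\dots,k+1$, let $a_i$ maximize

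$$\min\{\phi(s),\ d(s,\{a_1,\dots,a_{i-1}\})/2\}$$

over $s\in S$, and let $d_i$ be the maximum. The values $d_i$ are non-increasing. The points of the prefix $A(r)=\{a_i:d_i>r\}$ are more than $2r$ apart, and each is more than $3r$ from $D(r)$.

Call $r$ *feasible* if some fair set $H$, using only groups outside $F(r)$, meets $B(a,r)$ for every $a\in A(r)$. These balls are disjoint, so a maximum flow decides feasibility and finds $H$.

The radius $r^*$ is feasible. Indeed, every $a\in A(r^*)$ is within $r^*$ of a center in a fixed optimal solution. If that center's group were in $F(r^*)$, then (6) would give $d(a,D(r^*))\le3r^*$, a contradiction. These centers therefore form a suitable set $H$.

Feasibility depends only on which of the numbers $0$, $d_i$, $\beta_g/2$ and $d(a_i,S_g)$ are at most $r$. So the largest of these $O(km)$ candidates not exceeding $r^*$ is feasible. Let $r\le r^*$ be the smallest feasible candidate, and return $C=D(r)\cup H$. This set is fair because its two parts use different groups.

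Feasibility implies $|A(r)|\le k$, so $d_{|A(r)|+1}\le r$. Hence every point $s$ has $\phi(s)\le r$ or $d(s,A(r))\le2r$. In either case $d(s,C)\le3r\le3r^*$. A group in $F(r)$ has cost at most $\beta_g$ by (6). Any other group has cost at most $3r<\frac32\beta_g$.

Computing $\phi$, the traversal, and the nearest point of each group to each $a_i$ takes $O(nk)$ time. The remaining work takes $\mathrm{poly}(k)$ time. □

**Theorem 5.8.** *Algorithm 2 runs in time $O(nk)+\mathrm{poly}(k)$ and returns a fair set $C$ such that, for every group $g$ and every coalition $T$,*

$$\mathrm{cost}(C,[m])\le3r^*,\qquad \mathrm{cost}(C,\{g\})\le4r^*(\{g\}),\qquad \mathrm{cost}(C,T)\le(36\Lambda(m)+24)\,r^*(T).$$

*Proof.* The bounds follow from Lemmas 5.6 and 5.7. Step 1 takes $O(\sum_g|S_g|k)=O(nk)$ time. Step 2 makes $m\le k$ calls to Algorithm 1, each on at most $k^2$ points. The linear programs in these calls have integer coefficients of absolute value at most $k$, so this step takes $\mathrm{poly}(k)$ time. The two lemmas bound the time of steps 3 and 4. □

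## 6. The Matching Lower Bound

### 6.1. One Center per Group

In the following construction, each coalition serves itself through a chain of groups, each covering the one before it. Different coalitions share the intermediate groups, whose quotas are too small to serve them all.

**Theorem 6.1.** *Let $L\ge3$ be an integer and let $m\ge L^L$. There is an instance on the real line with $m$ groups and unit quotas that has no simultaneous $\alpha$-approximation for any $\alpha<L$. For all sufficiently large $m$, this holds with $L=\lfloor\ln m/\ln\ln m\rfloor$.*

*Proof.* Take a complete $L$-ary tree of height $L-1$, with leaves $1,\dots,K$, where $K=L^{L-1}$. Add one node of height $L$ above its root. Write $[i,j]$ for the real number $4Li+j$. Create the following groups.

- Each leaf $i$ has one group, with points $[i,-L]$ and $[i,0]$.
- Each node $v$ of height $j\ge1$ has $L^{j-1}$ groups. Each of them has one point at $[i,j]$ for every leaf $i$ below $v$.

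Each height $j\in\{1,\dots,L-1\}$ has $K/L^j$ nodes and hence $K/L$ groups. Heights $0$ and $L$ have $K$ groups each. The total is less than $3K\le L^L$. Add distant singleton groups until there are $m$.

Let $T_i$ consist of the groups of leaf $i$ and all its ancestors. We claim that $r^*(T_i)\le1$. The leaf group chooses $[i,-L]$. For the ancestor $v$ of height $j\ge1$, let $v'$ be its child on the path to $i$. There are $L^{j-1}$ leaves $i'$ below $v'$, so the groups of $v$ can put a center at every such position $[i',j]$. These centers cover the points $[i',j-1]$ within distance 1. The points of the top node coincide with its own centers. This proves the claim.

Now let $C$ be any fair set. Each point $[i,-L]$ is at distance at least $L$ from all other points. If one of them is missing from $C$, then $\mathrm{cost}(C,T_i)\ge L$ for that $i$.

Otherwise the leaf quotas are exhausted, so $C$ contains no point $[i,0]$. The groups of heights $1,\dots,L-1$ supply at most $(L-1)K/L<K$ centers. Hence some leaf $i$ has no center at any of $[i,1],\dots,[i,L-1]$. Then $d([i,0],C)\ge L$, and again $\mathrm{cost}(C,T_i)\ge L$.

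Finally, for large $m$, the choice $L=\lfloor\ln m/\ln\ln m\rfloor$ satisfies $3\le L\le\ln m$, so $L^L\le(\ln m)^{\ln m/\ln\ln m}=m$. □

Duplicating points makes all groups equally large without changing any radius, so the bound holds for exactly proportional quotas. Coinciding points can be separated by a small perturbation, with an arbitrarily small loss in the bound.

### 6.2. Small Coalitions

The proof above is unchanged if the groups of each node of height $j\ge1$ are replaced by a single group with quota $L^{j-1}$. Then $|T_i|=L+1$. So, as a function of coalition size alone, no factor below $|T|-1$ can be guaranteed for $|T|\ge4$. This is tight up to an additive 1.

**Proposition 6.2.** *Every instance has a fair set $C$ with $\mathrm{cost}(C,T)\le|T|\,r^*(T)$ for every coalition $T$.*

*Proof.* We settle groups in rounds. A settled group $g$ has fixed centers and a label $\lambda_g$, and all its points are within $\lambda_g$ of the centers fixed so far.

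The *price* of a coalition $T$ is $r^*(T)$ plus the largest label among its settled groups, or just $r^*(T)$ if none is settled. In each round, choose a cheapest coalition containing an unsettled group. Give each of its unsettled groups its centers from one optimal solution for that coalition, and label it with the price. Every point of such a group is within the coalition's optimal radius of a newly fixed center or of a point in a previously settled group. The new labels are therefore valid.

Now fix any $T$ and list its groups in the order they were settled. Each label is at most the price of $T$ in the round when it was assigned. By induction, the $j$-th label is at most $j\,r^*(T)$. □

## 7. Conclusion

One fair summary can serve every coalition of $m$ groups within a factor $(1+o(1))\ln m/\ln\ln m$ of its own optimum, and this factor is best possible. The obstruction comes from competition for quotas, and unlimited computation does not improve the leading constant. A guarantee of the same order can be added to the standard 3-approximation while keeping the running time linear in the size of the data.

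We have not optimized the lower-order terms in $\Lambda(m)$, and they are large for small $m$. In that range Proposition 6.2 gives a better bound, but its proof uses exact optima. Whether a factor $O(|T|)$ for all coalitions can be achieved in polynomial time remains open.
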